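# Minimal Communication for Learning Optimal Bayesian Network Structure in Parallel

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much communication is needed to find an optimal Bayesian network on $n$ nodes when the local scores are divided in advance among $p$ processors, in almost equal shares, and no score is calculated twice. For $p$ a power of two with $2\le p\le 2^{n/\log^2 n}$, the answer for deterministic algorithms is
$$\Theta\Big(2^n\log n\,\sqrt{(\log p)/n}\Big)$$
words in total. The standard hypercube parallelization sends on the order of $n2^n\log p$ words. Our algorithm attains the bound with $O(n^22^n/p)$ time and $O(n2^n/p)$ space per processor. It splits the node subsets by their nearest codeword in a linear code, and it transmits almost none of the optimal parent sets. The matching lower bound holds for every balanced division of the scores and every protocol, whether or not it uses dynamic programming. The factor $\log n$ is caused by the ban on redundant score calculation: when $\log p=o(n/\log^2n)$, recalculating a vanishing fraction of the scores removes it.

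**Keywords:** optimal Bayesian network structure, parallel algorithm, communication complexity

## 1. Introduction

Score-based learning of a Bayesian network asks for a directed acyclic graph (DAG) that minimizes a sum of local scores, one for each node and its parent set. Without a restriction on the parent sets, there are $n2^{n-1}$ local scores. Dynamic programming (DP) over node subsets finds an optimum with $O(n^22^n)$ further operations (Ott et al., 2004; Koivisto and Sood, 2004; Silander and Myllymäki, 2006). The scores are expensive and the DP tables are large, so it is natural to distribute both over many processors.

One approach splits the search into independent sub-problems (Parviainen and Koivisto, 2009). The underlying trade-offs for permutation problems have recently been improved (Ameli et al., 2026; Dallant and Kozma, 2026; Andoni et al., 2026), but the sub-problems overlap and work is repeated. Tamada et al. (2011) designed their algorithm, Para-OS, around three different aims: no redundant score calculation, an almost equal load, and minimal communication. Their minimality argument concerns the inputs of a single block of the DP, and it does not address the total traffic. In their 32-node experiment, communication took 81% of the running time.

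Nikolova et al. (2013) obtained a work-optimal algorithm for $p=2^k$ processors by assigning each subset according to its intersection with $k$ fixed nodes. This cuts $k2^{n-1}$ edges of the subset lattice, and a typical cut edge carries on the order of $n$ values. To our knowledge, the resulting $O(kn2^n)$ words is the best published bound for general $p$. For $p\le n$, one can also divide the scores by child node and combine partial minima, which costs on the order of $p2^n$ words. Lower bounds are known for the memory traffic of a fixed computation graph on the subset lattice (Jain and Zaharia, 2020), but they do not constrain other algorithms.

Here, we ask what the third aim of Tamada et al. amounts to when the first two are imposed. That is, we minimize the total communication over all balanced, non-redundant divisions of the scores and over all deterministic algorithms. We find the minimum up to a constant factor. It is smaller than the cost of the hypercube algorithm by a factor of order $n^{3/2}\sqrt{k}/\log n$, and for $k=o(n/\log^2n)$ it is a vanishing fraction of a word per subset.

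The main difficulty is the table of optimal parent sets, which has about $n/2$ entries for each subset. A division with a small boundary does not suffice, because the optimal parent set within a subset may belong to a distant processor. We show that parent sets that stay optimal over a distance of $3\log n$ are rare enough to be sent explicitly. The others can stay where they were calculated. We then show that, under every division, there are score tables that force communication throughout a boundary zone whose thickness is of order $\log n$.

Section 2 fixes the model and states the result. Section 3 presents the algorithm, and Section 4 proves the lower bound. Section 5 discusses the scope of the result. The appendices contain the estimates and the indexing method for the division used in Section 3.

## 2. Preliminaries

In this section, we recall the DP and then define the communication problem. Throughout, $n$ is sufficiently large, $\log$ has base 2, and all implied constants are absolute.

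### 2.1 Structure Search by Dynamic Programming

Let $V=\{1,\dots,n\}$. As in Tamada et al. (2011), a subset of $V$ is called a *combination*, and its supersets are its *super-combinations*. We write $A+v$ and $A-v$ for adding and removing a node, and we put $[B,A]=\{X:B\subseteq X\subseteq A\}$. The input is a table of local scores $s(v,B)$ for $v\in V$ and $B\subseteq V-v$. The score of a DAG with parent sets $B_v$ is $\sum_v s(v,B_v)$.

**Definition 1 (Optimal parent set and depth)** *Order the parent sets of $v$ by increasing score, breaking ties in a fixed way, and call the earlier sets better. For $v\notin A$, let $Pa(v,A)$ be the best subset of $A$, and let $F(v,A)$ be its score. The depth of $(v,A)$ is $|A\setminus Pa(v,A)|$.*

If $B=Pa(v,A)$, then $Pa(v,X)=B$ for every $X\in[B,A]$. The optimal network score is $Q(V)$, where $Q(\emptyset)=0$ and
$$Q(A)=\min_{v\in A}\{Q(A-v)+F(v,A-v)\}.\tag{1}$$
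An optimal DAG is recovered from the minimizing choices (Ott et al., 2004).

### 2.2 Communication Model

We assume that $p=2^k$ with $1\le k\le n/\log^2n$. Scores are arbitrary signed integers of $w\ge8\log n$ bits, and a *word* is $w$ bits.

**Definition 2 (Non-redundant parallel search)** *An assignment gives each pair $(v,B)$ to exactly one processor, independently of the score values. It is balanced if no processor receives more than a fraction $3/(2p)$ of the pairs. Each processor initially knows only the scores assigned to it. The processors run a deterministic protocol, after which a designated processor outputs an optimal DAG. The cost is the total number of words sent in the worst case.*

As usual in communication complexity, the bits sent so far determine who sends next (Kushilevitz and Nisan, 1997). The lower bound allows unlimited local computation and lets all processors hear every message. The algorithm uses only point-to-point messages. For time and space, a score or an $O(n)$-bit index occupies one memory cell and is processed in unit time.

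**Theorem 3 (Minimal communication)** *The minimum cost over all balanced assignments and all protocols is*
$$\Theta\big(2^n\log n\,\sqrt{k/n}\big).$$
*It is attained by an algorithm with $O(n)$ communication rounds in which each processor calculates at most $(1+o(1))n2^{n-1}/p$ scores, uses $O(n^22^n/p)$ further time, and uses $O(n2^n/p)$ space.*

## 3. Parallel Search Algorithm

We first divide the combinations into cells with small neighborhoods. We then show how to summarize the entries of large depth, and finally we give the algorithm. In this section, $\sigma=\lceil3\log n\rceil$.

### 3.1 Separation of Combinations by a Code

Let $\oplus$ denote symmetric difference. Fix a family $C$ of $2^k$ combinations that is closed under $\oplus$ and whose nonempty members have sizes between $0.4n$ and $0.6n$. Appendix B constructs such a linear code. We index the processors by the codewords $c\in C$.

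**Definition 4 (Cell and halo)** *Order the combinations $X$ by size, breaking ties by $\sum_{i\in X}2^{-i}$. The owner of $A$ is the codeword $c$ for which $A\oplus c$ comes first. The cell $R_c$ consists of the combinations owned by $c$. For an integer $t$, define the halos*
$$H^t=\{X:|X\cap c|\le|c|/2+t\text{ for all }c\in C\setminus\{\emptyset\}\},\qquad H_c^t=c\oplus H^t.$$

The cells are translates of one another, so $|R_c|=2^n/p$. The identity $|X\oplus c|-|X|=|c|-2|X\cap c|$ gives
$$H_c^{-1}\subseteq R_c\subseteq H_c^0.$$
Adding or removing one node takes a member of $H_c^t$ to a member of $H_c^{t+1}$.

**Theorem 5 (Size and overlap of halos)** *For every integer $r$ with $1\le r\le10\log n$,*
$$|H^r\setminus R_\emptyset|=O\big(r\sqrt{k/n}\cdot2^n/p\big)\qquad\text{and}\qquad\sum_{c\in C}|H^r\cap H_c^r|=O(2^n/p).$$

The proof is in Appendix A. Its basic step, which counts the edges leaving a decoding region, follows an idea used by Tillich and Zémor (2000) to study decoding thresholds.

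### 3.2 Summarizing Parent Sets of Large Depth

Fix a node $v$. Let $\mathcal A$ be a family of combinations of size $\ell$ that avoid $v$. Suppose that each $A\in\mathcal A$ has a *label* $B(A)\subseteq A$ with $|A\setminus B(A)|\ge\sigma$.

Scan $\mathcal A$ from the best label to the worst. Whenever the current $A$ contains no previously selected *seed*, select a seed $S\in[B(A),A]$ of size $\ell-\sigma$ and give it the label $B(A)$. We call $[S,A]$ the interval of this seed.

**Theorem 6 (Covering by super-combinations of seeds)** *Every $A\in\mathcal A$ is a super-combination of a seed whose label is at least as good as $B(A)$. The intervals of the seeds are pairwise disjoint, and each has $2^\sigma$ members.*

**Proof** The first statement follows from the scanning order. Let $[S,A]$ be selected before $[S',A']$. A common member $X$ would give $S\subseteq X\subseteq A'$, in which case no seed would have been selected for $A'$. ■

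Sparse parent graphs also exploit the fact that one parent set is optimal for many combinations (Yuan and Malone, 2013). The greedy argument is the one behind skew set-pair inequalities and representative families (Frankl, 1982; Fomin et al., 2016). We need the disjointness itself, because it bounds the number of seeds inside any given region.

### 3.3 The Algorithm

Processor $c$ keeps a label $\lambda_c(v,A)$ for each $A\in H_c^{3\sigma}$ and $v\notin A$. A label is either blank, with score $+\infty$, or a subset of $A$ stored together with its score. It is *correct* if it equals $Pa(v,A)$.

The local routine *Sweep*$(\ell)$ visits the members $A$ of $H_c^{3\sigma}$ with $\ell-\sigma<|A|\le\ell$ in order of increasing size. For each $v\notin A$, it replaces $\lambda_c(v,A)$ by the best among itself and the labels $\lambda_c(v,A-u)$ with $u\in A$ and $A-u\in H_c^{3\sigma}$.

**Algorithm 1** The program of processor $c$.

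1. *S-phase.* For $A\in R_c$ and $v\notin A$, calculate $s(v,A)$ and set $\lambda_c(v,A)=A$. Leave all other labels blank.
2. *F-phase.* For $\ell=\sigma,2\sigma,\dots,\lceil n/\sigma\rceil\sigma$:
   - (a) Run *Sweep*$(\ell)$.
   - (b) For each $v$, select seeds for the family of all $A\in H_c^{2\sigma}$ of size $\ell$ such that $v\notin A$ and $\lambda_c(v,A)$ is a non-blank label omitting at least $\sigma$ nodes of $A$.
   - (c) Send each seed $S$, together with $v$, its label and the score of that label, to every $c'$ with $S\in H_{c'}^{2\sigma}$, including $c'=c$.
   - (d) For each seed received, replace $\lambda_c(v,S)$ by the received label if that is better. Run *Sweep*$(\ell)$ again.
3. *Q-phase.* Set $Q(\emptyset)=0$. For $j=1,\dots,n$:
   - (a) For each $A\in H_c^{3\sigma}$ of size $j$, send to the owner of $A$ the minimum of $Q(A-v)+s(v,\lambda_c(v,A-v))$ over all $v\in A$ with $A-v\in H_c^{3\sigma}$. An empty minimum is $+\infty$.
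   - (b) For each $A\in R_c$ of size $j$, take the least value received as $Q(A)$ and return it to the senders.
4. Trace the minimizing choices back from $V$, and output the DAG.

**Theorem 7 (Correctness)** *Algorithm 1 outputs an optimal DAG.*

**Proof** A correct label never changes. We prove two statements by induction over the iterations $\ell$.

(I) After step 2(a), for every $(v,A)$ with $|A|\le\ell$, some processor $c$ with $A\in H_c^{2\sigma}$ has the correct label.

(II) After step 2(d), if $|A|=\ell$ and $(v,A)$ has depth at least $\sigma$, then every processor $c$ with $A\in H_c^\sigma$ has the correct label.

Write $B=Pa(v,A)$. For (I), suppose first that the depth is at most $2\sigma$, and let $c$ own $B$. Then $[B,A]\subseteq H_c^{2\sigma}$, and the sweeps carry the initial label $B$ up to $A$.

Suppose next that the depth exceeds $2\sigma$. By induction, we may assume that $|A|>\ell-\sigma$. Let $c$ own $A$, and choose $A'\in[B,A]$ of size $\ell-\sigma$. The pair $(v,A')$ has depth greater than $\sigma$, and $[A',A]\subseteq H_c^\sigma$. By (II) for the previous iteration, $\lambda_c(v,A')=B$. Step 2(a) carries this label to $A$.

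For (II), the processor given by (I) includes $A$, with label $B$, in the family of step 2(b). By Theorem 6, it selects a seed $S\subseteq A$ whose label is at least as good as $B$. That label is a subset of $A$, so it equals $B$. If $A\in H_c^\sigma$, then $[S,A]\subseteq H_c^{2\sigma}$. Hence $c$ receives the seed, and its second sweep carries $B$ to $A$.

Now consider the Q-phase, by induction on $j$. Every value proposed for $A$ is at least the right-hand side of (1). For each $v\in A$, statement (I) gives a processor $c$ that has the correct label for $(v,A-v)$ and satisfies $A-v\in H_c^{2\sigma}$. Then $A\in H_c^{3\sigma}$, so the term of (1) for $v$ is included in a proposal. Therefore $Q(A)$ is calculated correctly. ■

**Theorem 8 (Cost of the algorithm)** *In Algorithm 1, each processor sends and receives $O(2^n\log n\sqrt{k/n}\,/p)$ words. The bounds of Theorem 3 on scores, time, space and rounds also hold.*

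**Proof** The interval of a seed sent from $c$ to $c'$ has its top in $H_c^{2\sigma}$ and its bottom in $H_{c'}^{2\sigma}$. It therefore lies in $H_c^{3\sigma}\cap H_{c'}^{3\sigma}$. For a fixed $v$, a combination can belong to intervals from at most two iterations. By Theorem 6, the number of seeds sent from $c$ to $c'$ is at most
$$2n\,2^{-\sigma}\,|H_c^{3\sigma}\cap H_{c'}^{3\sigma}|.$$
By Theorem 5 and translation, the sum of this quantity over either $c$ or $c'$ is $O(2^n/(n^2p))$. A seed takes $O(n)$ words, so the F-phase costs $O(2^n/(np))$ words per processor.

In the Q-phase, processor $c$ exchanges $O(1)$ words for each member of $H_c^{3\sigma}\setminus R_c$. As an owner, it handles the same number of remote proposals, because translation gives
$$\sum_{c'\ne c}|H_{c'}^{3\sigma}\cap R_c|=|H^{3\sigma}\setminus R_\emptyset|.$$
The values are sent in a fixed order, so no indices are needed. Theorem 5 now gives the stated bound. Announcing message lengths and tracing back the solution take $p^2n^{O(1)}=2^{o(n)}$ bits. There are $O(n)$ rounds.

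Processor $c$ calculates $\sum_{A\in R_c}(n-|A|)$ scores. By inequality (4) of Appendix A with $U=V$, this is at most $(1+o(1))n2^{n-1}/p$. In particular, the assignment is balanced.

A processor stores $O(n2^n/p)$ labels. Sweeping and sorting take $O(n)$ time per label. To test whether a combination contains a seed, we search upward from each new seed within $H_c^{3\sigma}$, up to size $\ell$, marking combinations and stopping at those already marked. This reaches every super-combination in the family of step 2(b), because the whole interval between the two lies in $H_c^{3\sigma}$. Each combination is marked at most once for each $v$ and $\ell$, and it takes part in at most two iterations. The total time is thus $O(n^22^n/p)$. Appendix B shows that the indexing fits within the same bounds. ■

The proof also shows what is gained if a few scores may be calculated more than once.

**Corollary 9 (Effect of redundant score calculation)** *If the number of score calculations may grow by a factor $1+O(\log n\sqrt{k/n})$, then $O(2^n\sqrt{k/n})$ words suffice.*

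**Proof** Let processor $c$ run the S-phase on $H_c^{2\sigma}$ instead of $R_c$. Theorem 5 bounds the extra calculations. In both cases of statement (I), the owner of $A$ now obtains the correct label. The Q-phase can therefore use $H_c^1$ in place of $H_c^{3\sigma}$. The bound for the F-phase is unchanged. ■

## 4. Minimality of the Communication

In this section, we fix an arbitrary balanced assignment. We first show that its boundary is thick. We then select many combinations near the boundary and construct score tables for which each of them forces a constant fraction of a word to be sent.

### 4.1 Thickness of the Boundary

Regard $(v,B)$ as the lattice edge between $B$ and $B+v$, and color it by its processor. Put $\tau=\lceil0.7\log n\rceil$.

**Definition 10 (Pure combinations and boundary weight)** *A combination is pure of color $i$ if all $n$ edges at it have color $i$. It is mixed if it is not pure. For a pure $A$ with $|A|\ge\tau$, let $q(A)$ be the probability that $[A\setminus T,A]$ contains a pure combination of another color, where $T$ is a uniformly random $\tau$-subset of $A$. Put $\omega(A)=\min\{1,n^{0.1}q(A)\}$ for these combinations, and $\omega(A)=1$ for all others.*

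Adjacent pure combinations have the same color. Counting edge ends shows that the pure combinations of any one color have density at most $3/(2p)$ in $2^V$.

An *up-set* is a family closed under taking supersets. A family $R\subseteq2^I$ is *$\varepsilon$-far* if it differs from every up-set on at least a fraction $\varepsilon$ of $2^I$. We write $\mu$ for density and use three published results.

- **Correlation** (Harris, 1960). Any two up-sets satisfy $\mu(W\cap W')\ge\mu(W)\mu(W')$.
- **Small-set expansion** (O'Donnell, 2014, Section 9.5). Let $A$ be uniform, and obtain $A'$ by resampling each coordinate independently with probability $\delta$. Then $\Pr[A,A'\in R]\le\mu(R)^{2/(2-\delta)}$.
- **Directed isoperimetry** (Khot et al., 2018; Pallavoor et al., 2022; in this form, Black et al., 2020, Theorem 1.2). Let $R$ be $\varepsilon$-far. Call an edge *violated* if its lower end is in $R$ and its upper end is not. Charge each violated edge to either one of its ends. Let $\mathrm{lo}(A)$ and $\mathrm{up}(A)$ count the edges charged to $A$ as their lower end and as their upper end, respectively. Then $\mathbb E\sqrt{\mathrm{lo}}+\mathbb E\sqrt{\mathrm{up}}\ge\kappa\varepsilon$ for an absolute constant $\kappa>0$.

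The last inequality concerns a single layer of edges. The following lemma extends it to many layers.

**Lemma 11 (Growth over many layers)** *Let $R\subseteq2^I$ be $\varepsilon$-far, let $d=|I|\ge1$, and let $L>0$. Consider a walk that repeatedly deletes a uniformly random element, is killed with probability $1/2$ before each step, and stops at $\emptyset$. Let $h(A)$ be the probability that the walk from $A$ visits $R$. Define*
$$\psi(A)=\begin{cases}0&\text{if }A\in R,\\1&\text{if }A\notin R\text{ and }A-u\in R\text{ for some }u\in A,\\\min\{1,e^{2L}h(A)\}&\text{otherwise.}\end{cases}$$
*Then $\mathbb E\psi\ge\min\{\varepsilon/2,\ \kappa\varepsilon L/(12\sqrt d)\}$.*

**Proof** Put $\Psi=\mathbb E\psi$ and assume that $\Psi<\varepsilon/2$. For $0\le t\le L$, let $R_t=\{A:h(A)\ge e^{-t}\}$. This family contains $R$, and $\psi=1$ on $R_t\setminus R$. Hence $\mu(R_t\setminus R)\le\Psi$, and $R_t$ is $(\varepsilon/2)$-far.

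For $A\notin R$, we have $\sum_{u\in A}h(A-u)=2|A|h(A)$. Consequently, $A$ is the upper end of at most $2d\,h(A)e^t$ edges violated by $R_t$. Charge these edges to $A$ if $\psi(A)=1$, and to their lower ends otherwise.

The count $\mathrm{up}_t(A)$ vanishes unless $\psi(A)=1$ and $h(A)e^t<1$. Integrating $\sqrt{2d\,h(A)e^t}$ over this range of $t$ gives at most $2\sqrt{2d}$. Thus
$$\int_0^L\mathbb E\sqrt{\mathrm{up}_t}\,dt\le2\sqrt{2d}\,\Psi.$$

If an edge is charged to its lower end, then its upper end $A$ has no lower neighbor in $R$ and satisfies $h(A)=e^{-2L}\psi(A)$. Therefore $\mathrm{lo}_t$ is supported on $R_t\setminus R$, and $\mathbb E\,\mathrm{lo}_t\le2d\,e^{t-2L}\Psi$. The Cauchy–Schwarz inequality gives
$$\int_0^L\mathbb E\sqrt{\mathrm{lo}_t}\,dt\le\int_0^L\sqrt{2d}\,e^{t/2-L}\Psi\,dt\le2\sqrt{2d}\,\Psi.$$
Applying directed isoperimetry for every $t$, we obtain $\kappa\varepsilon L/2\le4\sqrt{2d}\,\Psi$. ■

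To gain a factor $\sqrt k$, we apply the lemma in a random subcube. This use of random restrictions is taken from Eldan et al. (2022).

**Theorem 12 (Thickness of the boundary)** *For every balanced assignment, $\mathbb E\omega=\Omega(\log n\sqrt{k/n})$.*

**Proof** Since $\log n\sqrt{k/n}\le1$, we may assume that the mixed combinations have density at most $10^{-4}$. Choose $A$ uniformly. Independently, put each node in a set $I$ with probability $1/k$. Let $\mathcal J$ be the subcube of combinations that agree with $A$ outside $I$. Given $\mathcal J$, the combination $A$ is uniform in it.

Let $\gamma_i$ be the density in $\mathcal J$ of the pure combinations of color $i$. Small-set expansion gives
$$\mathbb E\sum_i\gamma_i^2\le\Big(\frac3{2p}\Big)^{1/(2k)}\le\sqrt{3/4}.$$
By Markov's inequality, $\max_i\gamma_i>0.97$ with probability less than $0.93$. The mixed density in $\mathcal J$ exceeds $0.01$ with probability at most $0.01$, and $|I|>100n/k$ with probability at most $0.01$. Call $\mathcal J$ *good* if none of these three events occurs. This has probability at least $0.05$.

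In a good subcube, we can split the colors into two groups so that the pure combinations of each group have density at least $0.02$. To do so, take a single color with $\gamma_i\ge0.02$ if there is one. Otherwise, collect colors until their total density first reaches $0.02$.

One of these two disjoint families is $10^{-4}$-far. If neither were, we would have two up-sets of density at least $0.0199$ whose intersection has density at most $2\cdot10^{-4}$, contrary to Harris's inequality. Let $R$ be such a family, chosen as a function of $\mathcal J$. Apply Lemma 11 in $\mathcal J$ with $e^{2L}=n^{0.1}$, and put $\psi=0$ in subcubes that are not good. Then
$$\mathbb E_{A,I}\,\psi(A)=\Omega(\log n\sqrt{k/n}).\tag{2}$$

It remains to compare $\psi$ with $\omega$. Fix $A$ with $\omega(A)<1$, so that $A$ is pure and $|A|\ge\tau$. Let $g_I$ be the probability that deleting the elements of $A\cap I$ in random order reaches a pure combination of another color within $\tau$ steps. If $\psi(A)>0$, then $A\notin R$. In that case every member of $R$ is pure of another color, and none is adjacent to $A$. Hence, for every $I$,
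$$\psi(A)\le n^{0.1}(g_I+2^{-\tau}).$$

Extend the deletion order by the elements of $A\setminus I$ in random order. When $I$ is random, the resulting order of $A$ is uniform by symmetry. Its first $\tau$ elements form a uniform subset $T$, and the combinations reached within $\tau$ steps lie in $[A\setminus T,A]$. Thus $\mathbb E_Ig_I\le q(A)$, and
$$\mathbb E_I\psi(A)\le\omega(A)+n^{-0.6}.$$
This also holds when $\omega(A)=1$. The theorem follows from (2). ■

### 4.2 Selection of Witnesses

The hard score tables will be built from an auxiliary undirected graph $\Gamma$ on $V$. We write $N(v)$ for the set of neighbors of $v$ in $\Gamma$.

**Definition 13 (Witness)** *Let $a$ and $b$ be distinct isolated nodes of $\Gamma$. A combination $Y$ with $a\in Y$ and $b\notin Y$ is a witness if there are an isolated node $u\in Y-a$, a node $v\notin Y+b$, and a combination $B$ with $B\cup N(v)=Y$, such that $(u,Y-u)$ and $(v,B)$ have different colors.*

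**Theorem 14 (Number of witnesses)** *Some choice of $\Gamma$, $a$ and $b$ has $\Omega(2^n\log n\sqrt{k/n})$ witnesses.*

**Proof** Let $\Gamma$ be the union of $m=\lceil n^{0.9}\rceil$ independent stars. Star $j$ has a uniformly random set $T_j$ of $\tau$ leaves and a uniformly random center $v_j\notin T_j$. At most $m(\tau+1)=o(n)$ nodes are not isolated. Choose distinct $a$ and $b$ uniformly among the isolated nodes.

Fix $Y$ with $\big||Y|-n/2\big|\le n^{2/3}$. We claim that, with probability at least $\omega(Y)/3$ over $\Gamma$, there are an isolated $u\in Y$, a node $v\notin Y$ and a combination $B$ with $B\cup N(v)=Y$ such that $(u,Y-u)$ and $(v,B)$ have different colors.

If $Y$ is mixed, then some edge $(u,Y-u)$ below it and some edge $(v,Y)$ above it have different colors. Both $u$ and $v$ are isolated with probability $1-o(1)$, and we take $B=Y$.

Suppose that $Y$ is pure. Say that star $j$ *hits* if $T_j\subseteq Y$, $v_j\notin Y$, and $[Y\setminus T_j,Y]$ contains a pure combination $B$ of another color. The probability of a hit is $(1+o(1))2^{-\tau-1}q(Y)$, which lies between $n^{-0.7}q(Y)/5$ and $1/2$. Some star therefore hits with probability at least
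$$1-\exp(-n^{0.2}q(Y)/5)\ge1-e^{-\omega(Y)}\ge\omega(Y)/2.$$
Condition on the index $j$ and the value of the first star that hits. Every other star is either unconditioned or conditioned on an event of probability at least $1/2$, so it contains $v_j$ with probability at most $2(\tau+1)/n$. Thus $N(v_j)=T_j$ with probability $1-o(1)$. Take $v=v_j$ and any isolated $u\in Y$. The edge $(v,B)$ has the color of $B$, and $(u,Y-u)$ has the color of $Y$. This proves the claim.

Given $\Gamma$, $u$ and $v$, the conditions $a\in Y-u$ and $b\notin Y+v$ hold with probability $1/4-o(1)$. Hence $Y$ is a witness with probability at least $\omega(Y)/13$. The combinations excluded by the size condition have density at most $2\exp(-2n^{1/3})$. Theorem 12 now gives the required bound on the expected number of witnesses. ■

### 4.3 Construction of Hard Score Tables

We use the fooling set method (Kushilevitz and Nisan, 1997). Each witness will have its own optimal DAG, in which two scores held by different processors vary in opposite directions.

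**Theorem 15 (Cost of witnesses)** *If there are $M$ witnesses, then every protocol for the assignment costs at least $M/5-n^2$ words.*

**Proof** Assume that $M>0$. Let $\mathcal Y$ be a family of at least $M/2$ witnesses whose sizes have the same parity. Let $\eta(A)$ be the number of edges of $\Gamma$ inside $A$. Put $\chi(A)=1$ if $a\in A$ and $b\notin A$, and $\chi(A)=0$ otherwise. Define
$$\phi(A)=-\binom{|A|}2+2\eta(A)\chi(A)-2n^2|A|\,|A\cap\{a,b\}|.$$
For $x\notin A$, the increment $\Delta_x(A)=\phi(A+x)-\phi(A)$ is
$$\Delta_x(A)=\begin{cases}-|A|+2|N(x)\cap A|\chi(A)-2n^2|A\cap\{a,b\}|,&x\notin\{a,b\},\\-|A|+2\eta(A)\big(\chi(A+x)-\chi(A)\big)-2n^2\big(|A|+|A\cap\{a,b\}|+1\big),&x\in\{a,b\}.\end{cases}$$
Say that $(x,P)$ *peaks at* $A$ if $A$ is the unique maximizer of $\Delta_x$ on $[P,V-x]$.

For $Y\in\mathcal Y$, take $u,v,B$ from Definition 13. Order the nodes by listing $Y\setminus\{a,u\}$ first, then $a,u,v,b$, and then the remaining nodes. Let $G_Y$ be the DAG in which $v$ has parent set $B$ and every other node has all its predecessors as parents. We check that every node, paired with its parent set in $G_Y$, peaks at its set of predecessors.

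- For $x\in\{a,b,u\}$, the function $\Delta_x$ is strictly decreasing under inclusion. For $a$ and $b$, the middle term varies by less than $n^2$. For $u$, it vanishes.
- For $x$ before $a$, a superset that meets $\{a,b\}$ loses at least $2n^2$ and gains at most $2n$. On the other supersets, $\Delta_x(A)=-|A|$.
- For $x$ after $b$, we have $\Delta_x(A)=-|A|-4n^2$ on all supersets.
- For $v$, note that $a\in B$, because $a$ is isolated. On supersets of $B$ that avoid $b$, we have $\Delta_v(A)=|A\cap N(v)|-|A\setminus N(v)|-2n^2$. This is uniquely maximized at $B\cup N(v)=Y$. Supersets containing $b$ give at most $-4n^2$, which is smaller.

Let $K=2^{\lfloor w/2\rfloor}$. For a function $z:\mathcal Y\to\{0,\dots,K-1\}$, extended by zero to all combinations, put $\phi_z=2K\phi+z$ and
$$s_z(x,P)=\max_{A\in[P,V-x]}\{\phi_z(A+x)-\phi_z(A)\}.\tag{3}$$
These scores fit in $w$ bits, because $|s_z|\le7n^3K$. Any two increments of $z$ differ by less than $2K$, so all the peaks found above remain the maximizers in (3).

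Summing (3) along a topological order shows that every DAG has score at least
$$Q^*=\phi_z(V)-\phi_z(\emptyset)=2K\phi(V).$$
Each $G_Y$ attains this value. Hence $Q^*$ is the optimum for every $z$.

In the node order for $Y$, the only prefixes that contain $a$ but not $b$ are $Y-u$, $Y$ and $Y+v$. By parity, $Y$ is the only prefix in $\mathcal Y$. Thus exactly two local scores of $G_Y$ depend on $z$:
$$s_z(u,Y-u)=2K\Delta_u(Y-u)+z(Y),\qquad s_z(v,B)=2K\Delta_v(Y)-z(Y).$$

Extend the protocol by announcing the output DAG and its $n$ local scores. This takes at most $n^2+nw$ bits, and the transcript then determines the optimal score.

Suppose that $s_z$ and $s_{z'}$ have the same transcript for some $z\ne z'$, say with $z(Y)<z'(Y)$. Give the processor of $(u,Y-u)$ its part of $s_z$, and give every other processor its part of $s_{z'}$. By induction on the bits sent, this combined table produces the same transcript, which announces the optimum $Q^*$. However, $(v,B)$ belongs to another processor, so $G_Y$ now has score $Q^*+z(Y)-z'(Y)<Q^*$. This is a contradiction.

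There are therefore at least $K^{|\mathcal Y|}$ transcripts, and one of them has at least $(M/2)\lfloor w/2\rfloor$ bits. Subtracting the extension and dividing by $w$ gives the result. ■

Theorems 14 and 15 give the lower bound of Theorem 3. Theorems 7 and 8 give the upper bound.

## 5. Discussions

We have determined, up to a constant factor, the least communication compatible with balanced and non-redundant score calculation. It can be attained with linear speedup over the standard DP. The factor $\sqrt{(\log p)/n}$ is the size of the boundary of a good division of the subset lattice. The factor $\log n$ comes from the choice of parent sets. For one node, independent values can cross a distance $j$ for only about a $2^{-j}$ fraction of the combinations, so $n$ nodes together can fill a zone of thickness about $\log n$.

Theorem 3 and Corollary 9 also show that two of the aims of Tamada et al. (2011) conflict. For $\log p=o(n/\log^2n)$, an algorithm that recalculates a vanishing fraction of the scores communicates less, by a factor of order $\log n$, than every algorithm that recalculates none.

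The results are asymptotic. We have not optimized the constants or implemented the algorithm, and we make no claim about running times for networks of about 30 nodes. The algorithm works for every decomposable score, whereas the lower bound treats the scores as an arbitrary table and need not hold for a particular score such as BDe. The lower bound also does not cover assignments that adapt to the scores already calculated, or randomized algorithms that may err.

## Appendix A. Proof of Theorem 5

Let $U\subseteq V$, and let $D$ be a family with $|D|\ge2^n/p^2$. Let $\bar m$ be the average of $|U\setminus X|-|U\cap X|$ over $X\in D$. For $x>0$, Jensen's inequality gives $e^{x\bar m}\le p^2(\cosh x)^{|U|}\le p^2e^{x^2n/2}$. Optimizing $x$ yields
$$\bar m\le2\sqrt{n\ln p}.\tag{4}$$

**Lemma 16 (Growth of halos)** *Let $U\subseteq V$, and let $C'\subseteq C$ satisfy $|c\cap U|\ge n/10$ for all $c\in C'$. Let $\mathcal X$ be a family in which the membership of $X$ depends only on $X\setminus U$. Put*
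$$D_t=\{X\in\mathcal X:|X\cap c|\le|c|/2+t\text{ for all }c\in C'\},\qquad\theta=100\sqrt{k/n}.$$
*If $|D_t|\ge2^n/p^2$, then $|D_{t-1}|\ge(1-\theta)|D_t|$.*

**Proof** The family $D_t$ is closed under deleting nodes of $U$. Hence the number of pairs $(X,u)$ with $X\in D_t$, $u\in U\setminus X$ and $X+u\notin D_t$ equals
$$\sum_{X\in D_t}\big(|U\setminus X|-|U\cap X|\big),$$
which is at most $2\sqrt{n\ln p}\,|D_t|$ by (4).

Call $X$ *typical* if $|(c\cap U)\setminus X|\ge n/40$ for all $c\in C'$. If $X\in D_t\setminus D_{t-1}$, then some $c\in C'$ has $|X\cap c|>|c|/2+t-1$, and adding any node of $(c\cap U)\setminus X$ takes $X$ out of $D_t$. A typical such $X$ thus contributes at least $n/40$ pairs. There are consequently at most $80\sqrt{k/n}\,|D_t|$ of them.

By Hoeffding's inequality, the number of atypical combinations is at most $p2^ne^{-n/80}\le p^3e^{-n/80}|D_t|=o(n^{-1/2})|D_t|$. ■

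**Proof of Theorem 5** Our assumptions give $\theta=o(1)$ and $r\theta=O(1)$. First take $U=V$, $C'=C\setminus\{\emptyset\}$ and $\mathcal X=2^V$. Since $|H^t|\ge2^n/p$ for $t\ge0$, Lemma 16 gives
$$|H^r|\le(1-\theta)^{-r-1}|H^{-1}|\le(1+O(r\theta))\,2^n/p.$$
This proves the first bound, and it covers the term $c=\emptyset$ of the second.

For a nonempty $c\in C$, take $U=V\setminus c$, $C'=C\setminus\{\emptyset,c\}$ and
$$\mathcal X=\big\{X:\big||X\cap c|-|c|/2\big|\le r\big\}.$$
The lemma applies, because $|c'\setminus c|=(|c'|+|c\oplus c'|-|c|)/2\ge n/10$ for $c'\in C'$. Write $D_t(c)$ for the resulting families. We have $H^r\cap H_c^r\subseteq D_r(c)$. Applying the lemma for as long as its size condition holds gives
$$|D_r(c)|\le(1-\theta)^{-2r-1}\max\{|D_{-r-1}(c)|,\ 2^n/p^2\}.\tag{5}$$

If $X\in D_{-r-1}(c)$, then $|X\oplus c|\le|X|+2r$, whereas $|X\oplus c'|\ge|X|+2r+2$ for all $c'\in C'$. Thus $X$ and $X\oplus c$ are strictly smaller than all other members of the coset $X\oplus C$. It follows that $X$ determines $c$, and that each coset contains at most two such combinations $X$. Hence $\sum_{c\ne\emptyset}|D_{-r-1}(c)|\le2\cdot2^n/p$. Summing (5) over $c$ completes the proof. ■

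## Appendix B. Construction and Indexing of the Cells

Take a random binary $k\times100k$ generator matrix. By Hoeffding's inequality, the expected number of nonzero messages whose codeword has weight outside $[41k,59k]$ is at most $2^{k+1}e^{-1.62k}<1$. The method of conditional expectations finds a matrix with no such message in time $2^{O(k)}$. Concatenate $\lfloor n/(100k)\rfloor$ copies of each codeword, and pad with zeros to length $n$. Since $k=o(n)$, the resulting code $C$ has the required weights.

Group the non-padding nodes into $100k$ classes according to their position within a copy. The differences between the distances from $A$ to the codewords depend only on the number of nodes that $A$ has in each class. Ties in Definition 4 are decided within the first copy, because distinct codewords already differ there.

A table with at most $(2n+2)^{100k}=2^{o(n)}$ rows can therefore store the owner of $A$ and the lists of halos containing $A$. It is built in time $2^{o(n)}$, and the row of a given $A$ is found in time $O(n)$.

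The family $H^{3\sigma}$ is closed under taking subsets. Each processor lists it by a search from $\emptyset$, stores it in a trie, and records the owner and the neighbors of every member. This takes $O(n^2)$ time and $O(n)$ space per member. Translation by $c$ gives $H_c^{3\sigma}$.

Finally,
$$H_{c'}^{3\sigma}\cap R_c=c'\oplus(H^{3\sigma}\cap R_{c\oplus c'}).$$
Both $c$ and $c'$ can thus read this family, in the same order, from their common list of $H^{3\sigma}$. This supplies the fixed message order of the Q-phase.
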